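\documentclass[reqno,tbtags]{amsart}
\usepackage{amssymb,mathtools,enumitem,geometry,hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{assHI}{Assumption (HI)}
\newtheorem*{assAN}{Assumption (AN)}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Kc}{\mathcal K}
\newcommand{\di}{\mathrm d}
\newcommand{\de}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\bs}{\boldsymbol}
\newcommand{\defeq}{\vcentcolon=}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Non-mean-field limits of heterogeneous ergodic Nash systems]{Non-mean-field limits of heterogeneous ergodic Nash systems with bounded monotone interactions}
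\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct exact smooth solutions of the $N$-player ergodic Nash system that do not converge to the unique equilibrium of the corresponding mean field game, although the interaction costs are bounded, smooth and monotone. The players are heterogeneous, have quadratic private costs on $\R$, and interact through a two-dimensional weighted average of their states. The result holds for every compactly supported, reflection-symmetric interaction profile whose anisotropy exceeds an explicit threshold, provided that the profile varies on a small enough scale, independent of $N$. Along these solutions propagation of chaos fails and the feedbacks take values exponentially large in $N$. We deduce a folk theorem: given a radial common externality of this kind and $\eta>0$, a bounded zero-sum perturbation of the costs makes the values of exact stationary Markov equilibria $\eta$-dense in an interval reaching down to the social optimum.
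\end{abstract}

\maketitle

\section{Introduction}

The object of this paper is the ergodic Nash system on $\R^N$,
\begin{equation}\label{ENS}
\gamma^i-\Delta v^i+\frac12|D_iv^i|^2+\sum_{j\neq i}D_jv^j\,D_jv^i=F^i(\bs x)\defeq\frac12|x^i|^2+f^i(\bs x),\qquad i\in\{1,\dots,N\}.
\end{equation}
The unknowns are the functions $v^i$ and the constants $\gamma^i$. The $f^i$ are bounded smooth interaction costs of mean-field type, specified in Section~\ref{sec:main}. A solution yields a stationary closed-loop Nash equilibrium $\alpha^i_t=-D_iv^i(\bs X_t)$, with costs $\gamma^i$, of the game
\[
\di X^i_t=\alpha^i_t\,\di t+\sqrt2\,\di W^i_t,\qquad
J^i(\bs\alpha)=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\Bigl(\frac12|\alpha^i_t|^2+F^i(\bs X_t)\Bigr)\di t,
\]
where the $W^i$ are independent Brownian motions.

On a fixed horizon, the large-population limit of closed-loop equilibria is a mean field game (MFG). This was proved in \cite{CDLL} for monotone data, in \cite{Lac} in a weak form without monotonicity, and in \cite{CR,CJR} for heterogeneous monotone games, by means of derivative estimates that are uniform in $N$. Redaelli \cite{Red} made such estimates uniform in the horizon for heterogeneous linear-quadratic games with strongly displacement monotone costs. He obtained in this way a solution of the ergodic Nash system, which is unique among the quadratic ones obeying the same estimates. As he observes, no general uniqueness result is available for that system. It is therefore natural to ask whether monotonicity and mean-field scaling force \emph{all} its solutions to approach the MFG.

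For ergodic costs, convergence is known when each player uses only her own state \cite{LL,BP,ABC}. Tangpi and Zhang \cite{TZ} treat open-loop equilibria of displacement monotone games, and show that for large $N$ there is only one in Markovian form; see also \cite{CP,CZe,CZi} for related long-time results. In the opposite direction, Cardaliaguet and Rainer \cite{CRa} proved a folk theorem: a whole interval of costs, starting at the social optimum, arises in the limit. Their equilibria are approximate and use the entire past of the game to detect deviations. They left open what happens to the solutions of the ergodic Nash system, which are exact and have no memory. Non-convergent Markov equilibria are known in discrete games where a single deviation can be read off the state \cite{DGG}, which is not the case under Brownian noise.

We show that, for heterogeneous players, solutions of the ergodic Nash system need not converge to the MFG, even when the interactions are bounded. In our games the limit coupling is a pure externality, as in \cite{CRa}. The MFG thus has exactly one equilibrium, and \eqref{ENS} has a solution converging to it (Proposition~\ref{prop:mf}). Under the assumptions of Theorem~\ref{thm:main}, however, it has at least two more solutions for all large $N$, and for these a weighted average of the states remains random and of order one. Their feedbacks reach a size exponential in $N$, so estimates of the kind proved in \cite{CR,CJR,Red} cannot hold for all solutions of \eqref{ENS}. Theorem~\ref{thm:folk} is a counterpart of the folk theorem of \cite{CRa} for exact Markov equilibria. We know of no earlier non-convergence result for solutions of the ergodic Nash system with bounded monotone interactions.

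The mechanism is borrowed from repeated games with imperfect monitoring. There, incentives are provided by moving the vector of continuation values tangentially to the boundary of a convex set \cite{FLM}; in continuous time this leads to Sannikov's equation \cite{San}, which relates the curvature of that boundary to the current payoffs. In those works the continuation values are an additional variable, computed from the history. Here they must be stored in the current positions, and the storage must itself be an equilibrium at every configuration. In our solutions they are encoded by the angle of a planar average of the states. Each player tries to turn this average towards her preferred direction, and the combined effort keeps it away from the origin, where the angle would be lost.

Let us make the scope clear. The construction uses heterogeneous players and the linear structure of $\R^N$. It does not settle the question of \cite{CRa} in its original setting of identical players on the torus. Our interactions are not quadratic, so there is no conflict with the uniqueness statement of \cite{Red}.

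\section{Assumptions and statement of the main results}\label{sec:main}

For $N\geq3$ and $j\in\Z$, let $R_j$ be the rotation of $\R^2$ by the angle $\ell_j\defeq\pi j/N$, and let $e_j\defeq(\cos\ell_j,\sin\ell_j)$. The angle $\ell_i$ is the \emph{label} of player $i$. Our first assumption describes the \emph{heterogeneous interactions}.

\begin{assHI}
There are $\eps>0$ and $G\in C^\infty_c(\R^2)$, even in each of its two variables, such that
\[
f^i(\bs x)=G\bigl(R_i^{-1}Z(\bs x)\bigr),\qquad Z(\bs x)\defeq\frac{\sqrt2}{\eps N}\sum_{j=1}^Nx^je_j .
\]
\end{assHI}

The reader should think of $\eps$ as fixed while $N\to\infty$. Throughout the paper we set
\[
n\defeq\eps^2N .
\]

\begin{rmk}[Scaling and monotonicity]
All derivatives of order $k$ of $f^i$ are $O((\eps N)^{-k})$. Hence the costs have the mean-field-like scaling of \cite{CR,Red}. They are also strongly displacement monotone for large $N$, because
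\[
\sum_{i,j}D_{ij}F^i\,\xi^i\xi^j\geq\Bigl(1-\frac{2\|D^2G\|_\infty}n\Bigr)|\bs\xi|^2\qquad\forall\,\bs\xi\in\R^N .
\]
\end{rmk}

\begin{rmk}[The mean field game]\label{rmk:mfg}
In the limit, a player with label $\ell$, uniform on $[0,\pi]$, has the cost $\frac12|x|^2+G(R_\ell^{-1}Z(\mu))$. Here $R_\ell$ is the rotation by $\ell$, $\mu$ is the joint law of label and state, and
\[
Z(\mu)=\frac{\sqrt2}\eps\int x\,(\cos\ell,\sin\ell)\,\di\mu(\ell,x).
\]
The coupling does not depend on $x$, so it is Lasry--Lions monotone, and the optimal feedback is $-x$ whatever the population does. The only stationary equilibrium has standard Gaussian states independent of the labels. In it $Z=0$, and the cost is $1+G(0)$.
\end{rmk}

We denote the \emph{mean} and the \emph{anisotropy} of $G$ on the circle of radius $r$ by
\[
\bar g(r)\defeq\frac1{2\pi}\int_0^{2\pi}G(r\cos\ph,r\sin\ph)\,\di\ph,\qquad
a(r)\defeq-\frac1\pi\int_0^{2\pi}G(r\cos\ph,r\sin\ph)\cos2\ph\,\di\ph .
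\]
Roughly speaking, $a>0$ means that player $i$ prefers $Z$ to be parallel to $e_i$. The second assumption asks that this preference be strong enough somewhere.

\begin{assAN}
$\sup_{r>0}a(r)>4$.
\end{assAN}

We call $[r_1,r_2]\subset(0,\infty)$ a \emph{crossing interval} if
\[
3\leq a\leq5\ \text{ on }[r_1,r_2]\qquad\text{and}\qquad(a(r_1)-4)(a(r_2)-4)<0 .
\]
Since $a(0)=0$ and $a$ has compact support, Assumption (AN) provides at least two disjoint crossing intervals.

A solution of \eqref{ENS} is \emph{admissible} if each $v^i$ is smooth and $v^i-\frac12|x^i|^2$ has bounded gradient. The equilibrium drift is then a bounded perturbation of $-\bs x$. So the equilibrium dynamics have a unique invariant probability measure, with finite moments of every order; we write $\E_\infty$ for the corresponding expectation.

\begin{rmk}[Admissible solutions are equilibria]
Suppose that player $i$ uses any adapted, locally square-integrable control, while the others keep the feedbacks $-D_jv^j$. By It\^o's formula,
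\[
\E\int_0^T\Bigl(\frac12|\alpha^i|^2+F^i\Bigr)\di t=\gamma^iT+v^i(\bs X_0)-\E v^i(\bs X_T)+\frac12\,\E\int_0^T|\alpha^i+D_iv^i|^2\,\di t .
\]
For $j\neq i$, $\E|X^j_T|^2$ is bounded in $T$. If $J^i<\infty$, then $\E|X^i_T|^2$ is bounded along some sequence $T\to\infty$, because $f^i$ is bounded. Thus $J^i\geq\gamma^i$, with equality for the feedback $-D_iv^i$. In particular, deviations with memory are allowed, and no stability condition is imposed on them.
\end{rmk}

We first record that the behaviour found in \cite{Red} is present in our games too.

\begin{prop}\label{prop:mf}
Let Assumption (HI) hold. There are $n_0,C>0$, depending only on $G$, such that for $n\geq n_0$ system \eqref{ENS} has an admissible solution $(\bar v^i,\bar\gamma^i)_i$ with
\[
|D_i\bar v^i-x^i|\leq\frac C{\eps N},\qquad|\bar\gamma^i-1-G(0)|+\E_\infty|Z|^2\leq\frac Cn .
\]
Moreover, for each $T>0$, the Nash system on $[0,T]$ with running costs $F^i$ and terminal costs $\frac12|x^i|^2$ has a classical solution with $|D_iu^i(t,\cdot)-D_i\bar v^i|\leq C(\eps N)^{-1}e^{-(T-t)/2}$.
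\end{prop}

Our main theorem says that there are other solutions, with a different limit.

\begin{thm}\label{thm:main}
Let Assumptions (HI) and (AN) hold, and let $[r_1,r_2]$ be a crossing interval. There are $\eps_0,n_0,C,c>0$, depending only on $G$, $r_1$ and $r_2$, with the following property. If $\eps\leq\eps_0$ and $n\geq n_0$, there exist $r\in(r_1,r_2)$ and an admissible solution of \eqref{ENS}, with $\gamma^1=\dots=\gamma^N=\gamma$, such that:
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item $|\gamma-1-\bar g(r)|+|a(r)-4|\leq C(\eps^2+n^{-1/2})$;
\item $\E_\infty(|Z|-r)^2\leq C/n$, and the stationary law of $Z$ is invariant under $R_1$;
\item $\sup_{\R^N}|D_iv^i-x^i|\geq c\,\eps\,e^{cn}$ for every $i$.
\end{enumerate}
\end{thm}

Fix a small $\eps$ and let $N\to\infty$. By (b), every limit point of the stationary law of $Z$ is the uniform measure on a circle of radius at least $r_1$. So the empirical measure of labels and states stays random, and stays away from the equilibrium of Remark~\ref{rmk:mfg}. Two disjoint crossing intervals and Proposition~\ref{prop:mf} give three solutions with different feedbacks, for all large $N$.

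The radius is selected by $a$, while the cost is determined by $\bar g$. This leads to our second main result.

\begin{thm}\label{thm:folk}
Let $g\in C_c^\infty(\R^2)$ be radial and let $\eta>0$. There exist $a\in C^\infty_c((0,\infty);[0,5])$ and $\eps_0,n_0>0$ such that the following holds. Let the $f^i$ be given by Assumption (HI) with
\[
G=g-a(r)\cos2\ph,\qquad\eps\leq\eps_0,\qquad n\geq n_0 .
\]
Then for every $p\in[\min g,\max g]$ system \eqref{ENS} has an admissible solution with $|\gamma^i-1-p|\leq\eta$ for all $i$.
\end{thm}

In Theorem~\ref{thm:folk} we have $\frac1N\sum_if^i=g(Z)$, so the heterogeneous part of the costs is a pure transfer. It is bounded by $5$ however large $g$ is. No strategies can bring the average cost below $1+\min g$, and the MFG predicts the cost $1+g(0)$. Exact Markov equilibria therefore come within $\eta$ of the social optimum, even when the MFG equilibrium is arbitrarily inefficient.

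We obtain Theorem~\ref{thm:main} from a single nonlocal equation in the plane. Let $V\colon\R^2\to\R$ satisfy $V(-z)=V(z)$, and make the ansatz
\begin{equation}\label{ansatz}
v^i(\bs x)=\frac12|x^i|^2+nV\bigl(R_i^{-1}Z(\bs x)\bigr),\qquad\gamma^i=1+\lambda .
\end{equation}
Then $D_jv^i=\delta_{ij}x^i+\sqrt2\,\eps\,e_j\cdot R_i\nabla V(R_i^{-1}Z)$. Define
\begin{equation}\label{drift}
b(z)\defeq-z-\frac2N\sum_{j=1}^N\de_1V(R_j^{-1}z)\,e_j .
\end{equation}
The summand is $N$-periodic in $j$, because $\de_1V$ is odd; hence $b\circ R_i=R_i\circ b$. Using also $\sum_je_j\otimes e_j=\frac N2I_2$, we see that the $i$-th equation of \eqref{ENS} at $\bs x$ is the \emph{reduced equation}
\begin{equation}\label{RE}
\lambda-\Delta V-n\,b\cdot\nabla V-\eps^2(\de_1V)^2=G
\end{equation}
at the point $R_i^{-1}Z(\bs x)$. Along the equilibrium, $Z(\bs X_t)$ is a diffusion with generator $n^{-1}\Delta+b\cdot\nabla$.

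\begin{thm}\label{thm:red}
In the setting of Theorem~\ref{thm:main} there are $\eps_0,n_0,C,c>0$ and $r_0\in(0,r_1)$, depending only on $G$, $r_1$ and $r_2$, such that the following holds for $\eps\leq\eps_0$ and $n\geq n_0$. Equation \eqref{RE} has a solution $(V,\lambda)$, with $V$ smooth, even and globally Lipschitz, such that, for some $r\in(r_1,r_2)$:
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item $|\lambda-\bar g(r)|+|a(r)-4|\leq C(\eps^2+n^{-1/2})$;
\item $b(z)\cdot z\geq|z|^2$ if $|z|\leq r_0$, and $\bigl|b(z)\cdot z-(r^2-|z|^2)\bigr|\leq2n^{-1/2}$ if $|z|\geq r_0$;
\item $\sup|\de_1V|\geq ce^{cn}$.
\end{enumerate}
\end{thm}

The following formal computation motivates the proof. For $V=-r^2\cos2\ph$ one finds $b(z)=-z+r^2z/|z|^2$. This field is radial, so the large term $n\,b\cdot\nabla V$ vanishes, and it drives $z$ to the circle of radius $r$. On that circle $\Delta V=4\cos2\ph$. Neglecting $\eps^2$, the first two Fourier modes of \eqref{RE} then give $\lambda=\bar g(r)$ and $a(r)=4$.

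This $V$ is singular at the origin. We shall see that the singularity is resolved by letting the amplitude decay slowly in $\log|z|$, down to distances exponentially small in $n$. A second difficulty is that the true drift is not radial, and its non-radial part is multiplied by $n$. That part only involves frequencies of order at least $N$, which gains a factor $1/N$. In the spirit of \cite{CR,Red}, we assume bounds on the drift and on the error terms, and show that the equation improves them. As there is no time variable along which to propagate the bounds, we close the loop with a fixed point theorem.

\section{A priori bounds on the reduced equation}

This section proves Theorem~\ref{thm:red}. The letters $C$ and $c$ denote positive constants depending only on $G$, $r_1$ and $r_2$. We always take $\eps\leq\frac12$ small and $n$ large, in terms of the same data.

\subsection{The equation in Fourier modes}

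Write $z=e^s(\cos\ph,\sin\ph)$. For $h=\sum_{m\in\Z}h_m(s)e^{\mathrm im\ph}$ we use the submultiplicative norm
\[
\|h\|\defeq\sum_{m\in\Z}\sup_{s\in\R}|h_m(s)| .
\]
We call $h$ \emph{symmetric} if the $h_m$ are real and continuous, $h_{-m}=h_m$, and $h_m=0$ for odd $m$. The function $G$ is symmetric, with $\|G\|<\infty$, $G_0=\bar g(e^s)$ and $G_2=-\frac12a(e^s)$.

We look for a symmetric $V$, and set
\[
u\defeq V_0',\qquad A\defeq-2V_2,\qquad P\defeq e^s\de_1V=\cos\ph\,\de_sV-\sin\ph\,\de_\ph V .
\]
The average of a $\pi$-periodic function over the shifts $\ell_1,\dots,\ell_N$ retains exactly the modes in $2N\Z$. Moreover $-2(P\cos\ph)_0=A+\frac12A'-u$ and $(P\sin\ph)_0=0$. By \eqref{drift}, the radial and angular components of $e^sb$ are therefore $B+\beta^s$ and $\beta^\ph$, where
\begin{gather}
B=A+\tfrac12A'-u-e^{2s},\label{defB}\\
\beta^s\defeq-2\sum_{m\in2N\Z\setminus\{0\}}(P\cos\ph)_me^{\mathrm im\ph},\qquad
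\beta^\ph\defeq2\sum_{m\in2N\Z\setminus\{0\}}(P\sin\ph)_me^{\mathrm im\ph}.\label{defbeta}
\end{gather}
Let $\Lc h\defeq h''+nBh'$, where primes denote derivatives in $s$. Away from the origin, \eqref{RE} reads
\begin{equation}\label{polar}
\Lc V+\de_\ph^2V+S=e^{2s}(\lambda-G),\qquad S\defeq\eps^2P^2+n\bigl(\beta^s\de_sV+\beta^\ph\de_\ph V\bigr).
\end{equation}
If we write $S=A\sigma$, this is the system
\begin{align}
\Lc A-(4+2\sigma_2)A&=-e^{2s}a(e^s),\label{m2}\\
u'+nBu&=e^{2s}\bigl(\lambda-\bar g(e^s)\bigr)-A\sigma_0,\label{m0}\\
\Lc V_m-m^2V_m&=-e^{2s}G_m-A\sigma_m,\qquad|m|\geq4 .\label{mm}
\end{align}

We now freeze $B$ and $\sigma$. Fix $K\geq1$ bounding $|\bar g(r)|$, $|a(r)|$, $r^2|a(r)|$ and $r^{-2}|a(r)|$ for all $r>0$; the last quantity is bounded by Taylor's formula. Fix $s_0$ such that
\begin{equation}\label{s0}
6Ke^{2s_0}+Ke^{4s_0}\leq r_1^2/4 .
\end{equation}
Let $\Kc$ be the set of triples $(\rho,B,\sigma)$ such that $\rho\in[r_1^2,r_2^2]$, $B\in C(\R)$, $\sigma$ is symmetric, and
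\begin{equation}\label{class}
\begin{gathered}
\|\sigma\|\leq\eps,\qquad\max\{e^{2s},\sigma_2\}\leq B\leq8K\quad\text{on }(-\infty,s_0],\\
|B-(\rho-e^{2s})|\leq n^{-1/2}\quad\text{on }[s_0,\infty).
\end{gathered}
\end{equation}
This set is convex. It contains $(\rho,\rho-e^{2s},0)$, since $3r_2^2\leq K$. Until Section~\ref{sec:fix} we fix an element of $\Kc$, without assuming \eqref{defB}, and put
\[
\delta\defeq\|\sigma\|,\qquad s_*\defeq\tfrac12\log\rho,\qquad M(s)\defeq\exp\Bigl(n\int_{s_*}^sB\Bigr).
\]
Note that $(Mh')'=M\Lc h$ and $3\leq4+2\sigma_2\leq5$.

We shall use the following \emph{maximum principle}. Let $q$ be continuous with $\inf q>0$. If $h$ is bounded and $\Lc h-qh\geq0$ on $\R$, or on a half-line $(-\infty,\bar s]$ with $h(\bar s)\leq0$, then $h\leq0$ there. Indeed, $B$ is bounded near $-\infty$ and negative near $+\infty$. So $\vartheta=\sqrt{1+s^2}+\Lambda$ satisfies $\Lc\vartheta\leq q\vartheta$ for a large constant $\Lambda$, and $h-\iota\vartheta$ cannot have a positive maximum when $\iota>0$. By exhaustion with bounded intervals, for bounded continuous $f$ the equation $\Lc h-qh=f$ has a unique bounded solution on $\R$, and $|h|\leq\sup|f|/\inf q$.

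Next we describe the weight $M$. Let $J\defeq\{s:|\rho-e^{2s}|\leq2n^{-1/2}\}$, an interval around $s_*$ whose length is comparable to $n^{-1/2}$. By \eqref{class},
\begin{equation}\label{MJ}
c\leq M\leq C\quad\text{on }J,\qquad\frac B{\rho-e^{2s}}\geq c\quad\text{on }[s_0-2,\infty)\setminus J .
\end{equation}
Hence $M$ increases on the left of $J$, decreases on the right of $J$, and decays faster than any exponential at $+\infty$. In particular,
\begin{equation}\label{Mmon}
M(s')\leq CM(s)\ \text{ if $s$ lies between $s'$ and $s_*$},\qquad M(s')\leq e^{-cn}M(s_0)\ \text{ if }s'\leq s_0-1 .
\end{equation}

\begin{lem}\label{lem:ode}
Let $\bar s\in[s_0-2,s_0-1]$. Let $y'+nBy=f$ on $[\bar s,\infty)$, with $My\to0$ at $+\infty$. Suppose that, for some $k\in\R$ and $\eta,L\geq0$,
\[
|y(\bar s)|\leq L,\qquad|f-k|\leq\eta+L|\rho-e^{2s}| .
\]
Then $|k|\leq\eta+CLn^{-1/2}$, and $|y|\leq C(\eta n^{-1/2}+Ln^{-1})$ on $[s_0,\infty)$.
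\end{lem}

\begin{proof}
Since $M'=nBM$, \eqref{MJ} gives
\[
\int_{\bar s}^\infty M\geq cn^{-1/2},\qquad\int_{\bar s}^\infty M|\rho-e^{2s}|\leq\frac Cn+\frac Cn\int_{\R\setminus J}|M'|\leq\frac Cn .
\]
On the other hand, $\bigl|\int_{\bar s}^\infty Mf\bigr|=M(\bar s)|y(\bar s)|\leq CLe^{-cn}$. The bound on $k$ follows.

Let $\omega\defeq\eta n^{-1/2}+Ln^{-1}$. By the bound on $k$ and \eqref{MJ}, we have $M|f|\leq C\omega|M'|$ outside $J$ and $|f|\leq C\omega\sqrt n$ on $J$. Integrating $(My)'=Mf$ from $+\infty$ gives $|y|\leq C\omega$ on the right of $J$. Integrating it from $\bar s$ and using \eqref{Mmon} gives $|y|\leq Le^{-cn}+C\omega$ between $s_0$ and $J$. Finally we integrate across $J$, where $M$ is comparable to $1$.
\end{proof}

\subsection{Estimates on the modes}

The second mode comes first, because it serves as a weight for all the others.

\begin{prop}\label{prop:A}
Let $A$ be the bounded solution of \eqref{m2}. Then $0<A\leq K$, $MA'\to0$ at $\pm\infty$, and
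\begin{gather}
|4A(s_*)-\rho\,a(\sqrt\rho)|\leq C(\delta+n^{-1/2}),\label{A1}\\
|A-A(s_*)|+|A'|\leq C(\delta n^{-1/2}+n^{-1})\quad\text{on }[s_0,\infty),\label{A2}\\
A\geq6Ke^{2s},\qquad2A\leq\Lc A\leq6A,\qquad0\leq A'\leq3A\quad\text{on }(-\infty,s_0].\label{A3}
\end{gather}
In particular, $\frac12\rho\leq A(s_*)\leq\frac32\rho$, and $A\geq r_1^2/4$ on $[s_0,\infty)$.
\end{prop}

\begin{proof}
The maximum principle gives $|A|\leq K$, so $|\Lc A|\leq C$. As $A$ is bounded, $A'$ tends to $0$ along some sequence going to $+\infty$, and along one going to $-\infty$. Also, $|A'(\bar s)|\leq2K$ for some $\bar s\in[s_0-2,s_0-1]$. Since $(MA')'$ is integrable near $+\infty$, we have $MA'\to0$ there.

Apply Lemma~\ref{lem:ode} to $y=A'$ with $k=0$ and $\eta=C$. It gives $|A'|\leq C$ on $[s_0,\infty)$, and hence $|A-A(s_*)|\leq C|\rho-e^{2s}|$ on $[\bar s,\infty)$. We can thus apply the lemma again, with
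\[
k=4A(s_*)-\rho\,a(\sqrt\rho),\qquad\eta=2K\delta,\qquad L=C .
\]
This proves \eqref{A1} and the bound on $A'$ in \eqref{A2}. For $s\geq s_*+1$ we also have
\[
|A'(s)|\leq\frac1{M(s)}\int_s^\infty M|\Lc A|\leq\sup_{[s,\infty)}\frac{|\Lc A|}{n|B|}\leq\frac Cne^{-2s},
\]
and \eqref{A2} follows by integration. The last sentence of the statement follows from \eqref{A1}, \eqref{A2} and $3\leq a(\sqrt\rho)\leq5$.

We turn to $(-\infty,s_0]$. Let $\Psi\defeq6Ke^{2s}+Ke^{4s}$. Since $nB\geq\max\{\sigma_2,0\}$,
\[
(\Lc-4-2\sigma_2)\Psi\geq11Ke^{4s}\geq-e^{2s}a(e^s),
\]
and $\Psi(s_0)\leq A(s_0)$ by \eqref{s0}. So $A\geq\Psi$. Then $e^{2s}|a(e^s)|\leq A/6$, and \eqref{m2} gives $2A\leq\Lc A\leq6A$. It follows that $MA'$ is increasing. It tends to $0$ at $-\infty$, because it does so along a sequence; hence $A'\geq0$. Consequently $A''\leq6A$, so $(A')^2-6A^2$ is nonincreasing. Its limit at $-\infty$ is nonpositive, which gives $A'\leq3A$.
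\end{proof}

Let $f_0$ be the right-hand side of \eqref{m0}. By \eqref{A3}, $2MA\leq(MA')'$ on $(-\infty,s_0]$, so $MA$ is integrable on $\R$. We may therefore define $\lambda$ and a solution $u$ of \eqref{m0} by
\begin{equation}\label{defu}
\int_\R Mf_0=0,\qquad u(s)\defeq\frac1{M(s)}\int_{-\infty}^sMf_0 .
\end{equation}

\begin{prop}\label{prop:u}
We have $|\lambda-\bar g(\sqrt\rho)|\leq C(\delta+n^{-1/2})$, and
\[
|u|\leq\tfrac12A'\quad\text{on }(-\infty,s_0],\qquad|u|\leq C(\delta n^{-1/2}+n^{-1})\quad\text{on }[s_0,\infty).
\]
\end{prop}

\begin{proof}
From $\int_\R M\Lc A=0$ and \eqref{m2} we get $3\int_\R MA\leq K\int_\R Me^{2s}$. Thus \eqref{defu} gives $|\lambda|\leq2K$. On $(-\infty,s_0]$, by \eqref{A3},
\[
|f_0|\leq3Ke^{2s}+\tfrac12A\leq A\leq\tfrac12\Lc A .
\]
Multiplying by $M$ and integrating from $-\infty$ yields $|u|\leq\frac12A'$. The other two bounds follow from Lemma~\ref{lem:ode}, with $y=u$, $\bar s=s_0-1$, $k=\rho(\lambda-\bar g(\sqrt\rho))$, $\eta=K\delta$ and $L=C$.
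\end{proof}

\begin{prop}\label{prop:Vm}
For $|m|\geq4$, let $V_m$ be the bounded solution of \eqref{mm}, and let $\kappa_m\defeq\sup|G_m|+\sup|\sigma_m|$. Then
\[
|m|\,|V_m|+|V_m'|\leq\frac{C\kappa_m}{|m|}\,A\quad\text{on }\R .
\]
\end{prop}

\begin{proof}
By Proposition~\ref{prop:A}, $e^{2s}\leq CA$ on the support of $G$. So the right-hand side of \eqref{mm} is at most $C\kappa_mA$ in absolute value, and the maximum principle gives $|V_m|\leq C\kappa_m/m^2$. This implies
\begin{equation}\label{Vm}
|V_m|\leq C\kappa_mA/m^2
\end{equation}
on $[s_0,\infty)$. On $(-\infty,s_0]$ we have $\Lc A-m^2A\leq-\frac12m^2A$ by \eqref{A3}, so \eqref{Vm} holds there as well, by comparison. In particular $|\Lc V_m|\leq C\kappa_mA$ on $\R$.

Fix $s$. Let $I=[s-|m|^{-1},s]$ if $s\leq s_*$, and $I=[s,s+|m|^{-1}]$ otherwise. On $I$ we have $M\leq CM(s)$ by \eqref{Mmon}, and $A\leq CA(s)$ by Proposition~\ref{prop:A}. By \eqref{Vm} and the mean value theorem, $|V_m'(s')|\leq C\kappa_mA(s)/|m|$ at some $s'\in I$. It remains to integrate $(MV_m')'=M\Lc V_m$ from $s'$ to $s$.
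\end{proof}

\subsection{Closing the loop}\label{sec:fix}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Given $(\rho,B,\sigma)\in\Kc$, let $V$ be the symmetric function with modes $V_0=\int_0^su$, $V_{\pm2}=-\frac12A$, and $V_m$ as in Proposition~\ref{prop:Vm}. Since $\sum_m\kappa_m\leq C$, the three propositions above show that $V$ is $C^1$ in $(s,\ph)$, and that
\begin{equation}\label{grad}
\|\de_sV/A\|+\|\de_\ph V/A\|\leq C .
\end{equation}
Moreover, for $m_0\geq4$, the modes with $|m|\geq m_0$ contribute at most $C/m_0$ to these norms.

Define $P$, $\beta^s$, $\beta^\ph$ and $S$ from $V$ as in \eqref{defbeta} and \eqref{polar}. Let $\varsigma$ be the sign of $a(r_1)-4$, and let $\Pi$ be the projection of $\R$ onto $[r_1^2,r_2^2]$. We consider the map $\Phi(\rho,B,\sigma)=(\hat\rho,\hat B,\hat\sigma)$, where
\[
\hat\rho\defeq\Pi\bigl(\rho+\varsigma(A(s_*)-\rho)\bigr),\qquad
\hat B\defeq\frac\rho{A(s_*)}\Bigl(A+\frac12A'-u\Bigr)-e^{2s},\qquad
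\hat\sigma\defeq\frac SA .
\]

\emph{Step 1: $\Phi$ maps $\Kc$ into itself.} Only the modes of $V$ with $|m|\geq2N-2$ enter \eqref{defbeta}. Hence
\begin{equation}\label{beta}
\|\beta^s/A\|+\|\beta^\ph/A\|\leq C/N .
\end{equation}
As $n/N=\eps^2$, \eqref{grad} and \eqref{beta} give $\|S/A^2\|\leq C\eps^2$. For small $\eps$ we deduce that
\begin{equation}\label{sigma}
\|\hat\sigma\|\leq C\eps^2\leq\eps,\qquad|\hat\sigma_2|\leq C\eps^2A\leq\tfrac12A .
\end{equation}
The function $\hat\sigma$ is symmetric, since $P$ and $\beta^s$ are even in $\ph$, $\beta^\ph$ is odd, and $P^2$, $\beta^s$, $\beta^\ph$ are $\pi$-periodic.

Next, $\rho/A(s_*)\in[\frac23,2]$. On $(-\infty,s_0]$ we have $0\leq\frac12A'-u\leq3A$ and $e^{2s}\leq A/6$, so
\begin{equation}\label{BA}
\tfrac12A\leq\hat B\leq8A\quad\text{on }(-\infty,s_0].
\end{equation}
With \eqref{sigma}, this gives $\max\{e^{2s},\hat\sigma_2\}\leq\hat B\leq8K$ there. On $[s_0,\infty)$, \eqref{A2} and Proposition~\ref{prop:u} give
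\[
|\hat B-(\rho-e^{2s})|\leq C(\eps n^{-1/2}+n^{-1})\leq\tfrac12n^{-1/2}.
\]
The last condition of \eqref{class} for the new triple involves $\hat\rho$ rather than $\rho$. We therefore damp the update of the first component. From now on $\Phi$ denotes the map above with $\hat\rho$ replaced by
\[
\hat\rho\defeq\Pi\Bigl(\rho+\frac{\varsigma\,(A(s_*)-\rho)}{r_2^2\sqrt n}\Bigr).
\]
Since $|A(s_*)-\rho|\leq\frac12r_2^2$, we have $|\hat\rho-\rho|\leq\frac12n^{-1/2}$. Thus $\Phi(\Kc)\subset\Kc$.

\emph{Step 2: $\Phi$ has a fixed point.} In this step $\eps$ and $N$ are fixed. We use the topology of convergence of $\rho$ and of locally uniform convergence of $B$ and of each $\sigma_m$. Then $\Kc$ is a closed convex subset of a Fr\'echet space.

By the differential equations and the bounds above, $A$, $A'$, $1/A$, $u$ and each $V_m$, $V_m'$ are locally bounded and locally Lipschitz, uniformly over $\Kc$. By the tail estimate following \eqref{grad}, each $\hat\sigma_m$ is approximated, uniformly over $\Kc$, by finite sums of products of these functions. So $\Phi(\Kc)$ is relatively compact, by the Arzel\`a--Ascoli theorem.

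Along a convergent sequence in $\Kc$, the functions $A$ and $V_m$ converge in $C^1_{\rm loc}$ to those associated with the limit, by uniqueness of bounded solutions. The integrals in \eqref{defu} converge too. Indeed, $M\leq C$ and $M$ decays at $+\infty$ uniformly over $\Kc$. For the left tails, $\int_{-\infty}^sMA\leq\frac12M(s)A'(s)$ when $s\leq s_0$; the right-hand side converges along the sequence, and its limit tends to $0$ as $s\to-\infty$. Hence $\lambda$ and $u$ converge, and $\Phi$ is continuous. The Schauder--Tychonoff theorem yields a fixed point $(\rho,B,\sigma)$.

By \eqref{A1}, $\varsigma(A(s_*)-\rho)$ is positive if $\rho=r_1^2$ and negative if $\rho=r_2^2$. So the fixed point has $r\defeq\sqrt\rho\in(r_1,r_2)$, and then $A(s_*)=\rho$. This means that \eqref{defB} holds and $S=A\sigma$. Thus $V$ solves \eqref{RE} in $\R^2\setminus\{0\}$, in the sense of distributions.

\emph{Step 3: the origin is a removable singularity.} Recall that $A$ is nondecreasing on $(-\infty,s_0]$, and let $A_-\geq0$ be its limit at $-\infty$. Since $B\leq8K$ and $\Lc A\geq2A_-$ on that half-line,
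\[
A'(s)=\frac1{M(s)}\int_{-\infty}^sM\Lc A\geq\frac{2A_-}{8Kn}\qquad\text{for }s\leq s_0 .
\]
As $A$ is bounded, $A_-=0$. By \eqref{BA}, there is $\bar s\leq s_0$ such that $nB\leq1$ on $(-\infty,\bar s]$. There $(\Lc-2)A\geq0\geq(\Lc-2)e^s$, so $A(s)\leq A(\bar s)e^{s-\bar s}$ by the maximum principle.

Now \eqref{grad} gives $|\nabla V|\leq Ce^{-s}A$, which is bounded. So $V$ extends to a globally Lipschitz function on $\R^2$. Cutting off a test function in a disc of radius $\iota$ about the origin changes the weak formulation of \eqref{RE} by $O(\iota)$. Hence the equation holds weakly in all of $\R^2$, and $\Delta V\in L^\infty_{\rm loc}$. It follows that $V\in C^{1,\alpha}_{\rm loc}$. Since rotations preserve H\"older norms on discs centred at the origin, Schauder's estimates give $V\in C^\infty$.

\emph{Step 4: properties (a)--(c).} At the fixed point $\delta\leq C\eps^2$, by \eqref{sigma}. So (a) follows from \eqref{A1} and Proposition~\ref{prop:u}.

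For (b), take $r_0=e^{s_0}$. We have $b\cdot z=B+\beta^s$, with $|\beta^s|\leq CA/N$. On $[s_0,\infty)$ the claim follows from \eqref{class}. On $(-\infty,s_0]$, \eqref{BA} and \eqref{A3} give $b\cdot z\geq A/3\geq e^{2s}$.

For (c), note that $\Lc A\leq6A\leq12B$ on $(-\infty,s_0]$. Therefore, on that half-line,
\[
A'=\frac1M\int_{-\infty}^sM\Lc A\leq\frac{12}{nM}\int_{-\infty}^sM'\leq\frac{12}n .
\]
Hence $A(s_1)\geq r_1^2/8$ at $s_1\defeq s_0-r_1^2n/96$. Since $-2(P\cos\ph)_0=B+e^{2s}\geq\frac12A$, we get $\max_\ph|P(s_1,\ph)|\geq r_1^2/32$. As $\de_1V=e^{-s}P$, this proves (c).
\end{proof}

\section{Large-population limits}

We now return to the $N$-player system.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $(v^i,\gamma^i)_i$ by \eqref{ansatz}, with $(V,\lambda)$ from Theorem~\ref{thm:red}. This is an admissible solution of \eqref{ENS}. Since $D_iv^i-x^i=\sqrt2\,\eps\,\de_1V(R_i^{-1}Z)$ and $Z$ maps $\R^N$ onto $\R^2$, parts (a) and (c) follow from the same parts of Theorem~\ref{thm:red}.

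The stationary law of $Z$ is the unique invariant measure of $n^{-1}\Delta+b\cdot\nabla$. It has a density, and it is invariant under $R_1$ because $b$ commutes with $R_1$. For $\iota>0$ we test it against
\[
\psi(z)\defeq r^2\log(|z|^2+\iota)-|z|^2 .
\]
The logarithmic term is subharmonic, so $\Delta\psi\geq-4$ and
\[
\E_\infty\Bigl[\Bigl(\frac{r^2}{|Z|^2+\iota}-1\Bigr)b(Z)\cdot Z\Bigr]\leq\frac2n .
\]
Let $\iota\downarrow0$, using monotone convergence on $\{|z|\leq r_0\}$, where $b\cdot z\geq0$, and dominated convergence elsewhere. We obtain
\[
\E_\infty H(Z)\leq\frac2n,\qquad H(z)\defeq(r^2-|z|^2)\frac{b(z)\cdot z}{|z|^2}.
\]
By Theorem~\ref{thm:red}(b), $H\geq r^2-|z|^2\geq(r-|z|)^2$ for $0<|z|\leq r_0$. For $|z|\geq r_0$, Young's inequality gives
\[
H\geq\frac{(r^2-|z|^2)^2}{2|z|^2}-\frac2{n|z|^2}\geq\frac12(r-|z|)^2-\frac2{nr_0^2}.
\]
This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:folk}]
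Regard $g$ as a function of the radius. By continuity, there are finitely many disjoint nondegenerate compact intervals $I_k\subset(0,\infty)$ with the following property: for each $p\in[\min g,\max g]$, we have $|g-p|\leq\eta/2$ on one of them. Choose $a\in C_c^\infty((0,\infty);[0,5])$ increasing from $3$ to $5$ on each $I_k$.

Then $G=g-a(r)\cos2\ph$ is smooth, compactly supported and even in each variable. Its mean is $g$, its anisotropy is $a$, and every $I_k$ is a crossing interval. Apply Theorem~\ref{thm:main} to each $I_k$, with $\eps_0$ so small and $n_0$ so large that the error in part (a) is at most $\eta/2$ for all $k$.
\end{proof}

It remains to construct the solution that does converge to the mean field game.

\begin{proof}[Proof of Proposition~\ref{prop:mf}]
Let $W(y)\defeq nV(y/\sqrt n)$ and $G^{(n)}(y)\defeq G(y/\sqrt n)$. Equation \eqref{RE} becomes
\[
\lambda-\Delta W+y\cdot\nabla W=G^{(n)}+\mathcal N(\nabla W),\qquad
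\mathcal N(q)(y)\defeq\frac{q_1(y)^2}N-\frac2N\sum_{j=1}^Nq_1(R_j^{-1}y)\,e_j\cdot q(y).
\]
We have $\|\mathcal N(q)-\mathcal N(q')\|_\infty\leq3(\|q\|_\infty+\|q'\|_\infty)\|q-q'\|_\infty$. By Mehler's formula, the semigroup $\mathsf P_\tau$ generated by $\Delta-y\cdot\nabla$ satisfies
\[
\|\nabla\mathsf P_\tau h\|_\infty\leq e^{-\tau}\|\nabla h\|_\infty,\qquad
\|\nabla\mathsf P_\tau h\|_\infty\leq k(\tau)\|h\|_\infty,\qquad k(\tau)\defeq(e^{2\tau}-1)^{-1/2}.
\]
Consider the ball of radius $2\|\nabla G\|_\infty n^{-1/2}$ in the space of bounded continuous odd vector fields. For large $n$, the map
\[
q\mapsto\int_0^\infty\nabla\mathsf P_\tau\bigl(G^{(n)}+\mathcal N(q)\bigr)\,\di\tau
\]
is a contraction of this ball. Let $\bar q$ be its fixed point, let $h\defeq G^{(n)}+\mathcal N(\bar q)$, and let $\lambda$ be the standard Gaussian mean of $h$. Then $\lambda=G(0)+O(1/n)$. The function $\bar W\defeq\int_0^\infty(\mathsf P_\tau h-\lambda)\,\di\tau$ is an even solution with gradient $\bar q$, and it is smooth by elliptic regularity.

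The corresponding solution \eqref{ansatz} satisfies $|D_i\bar v^i-x^i|\leq\sqrt{2/N}\,\|\bar q\|_\infty\leq C/(\eps N)$. The process $\sqrt n\,Z$ has generator $\Delta+(-y+O(1))\cdot\nabla$, so $\E_\infty|Z|^2\leq C/n$.

For the horizon $T$, take $u^i=\frac12|x^i|^2+T-t+W(T-t,\sqrt n\,R_i^{-1}Z)$. Here $W(0,\cdot)=0$, and $W$ solves the same equation with $\de_\tau W$ in place of $\lambda$. The same contraction, applied to Duhamel's formula, gives a global solution with $\nabla W$ in the same ball; it is classical by parabolic regularity. The function $d(\tau)\defeq\|\nabla W(\tau,\cdot)-\bar q\|_\infty$ satisfies
\[
d(\tau)\leq e^{-\tau}\|\bar q\|_\infty+Cn^{-1/2}\int_0^\tau k(\tau')\,d(\tau-\tau')\,\di\tau' .
\]
Since $k(\tau)e^{\tau/2}$ is integrable, $d(\tau)\leq2\|\bar q\|_\infty e^{-\tau/2}$ for large $n$.
\end{proof}

\begin{rmk}[The role of heterogeneity]
Suppose instead that all players have the same bounded interaction cost $h(y)$, with $y=N^{-1/2}\sum_jx^j$. The analogous ansatz $v^i=\frac12|x^i|^2+W(y)$ leads to the local scalar equation
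\[
\lambda-W''+yW'+\Bigl(1-\frac1{2N}\Bigr)(W')^2=h .
\]
The difference $w$ of two Lipschitz solutions solves $\mathcal Aw=\lambda_1-\lambda_2$, where $\mathcal A$ generates a diffusion whose drift is $-y$ plus a bounded term. Integrating $\mathcal Aw$ and then $\mathcal A(w^2)$ against its invariant measure shows that $\lambda_1=\lambda_2$ and $w'=0$. So this ansatz gives at most one equilibrium. The additional solutions of Theorem~\ref{thm:main} rely on the players' values moving in different directions as $Z$ turns.
\end{rmk}

\end{document}
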